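# A linear heat equation for approximating squared Randers distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the square of a Randers distance is the short-time limit of $-4t\ln p_t$, where $p_t$ is the kernel of a *linear* equation: a heat equation whose drift acts on the half-order time derivative of the unknown. This version of Varadhan's formula holds on every closed manifold with a smooth Randers metric, cut locus included, although the equation has no maximum principle in general. In dimension 2 and 3 the kernel is positive for small times, and obeys two-sided Gaussian bounds with the exact exponent. On tori of these dimensions, a linear finite-difference scheme with a mollified source and a Cesàro sum in time yields the squared distance between all pairs of grid points, with an error $h^{2/3}$ up to logarithmic factors. It provides a convergent Sinkhorn method, based on sparse linear solves, for optimal transport with quadratic Randers cost.

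## 1 Introduction

A Randers metric adds a linear form to a Riemannian norm, so that the cost of a path depends on the direction of travel. In the Riemannian case, Varadhan [22] gave two ways of reading the distance off a linear PDE: the resolvent kernel yields the distance, and the heat kernel yields its square. Both are used in computations [7, 20]. Bonnans, Bonnet and Mirebeau [5] extended the first formula to Randers metrics, and derived a method for optimal transport with the distance as cost. They point out that the quadratic cost escapes their method, because the natural heat flow of a Randers metric is non-linear [5, §1 and Remark 4.5].

In this paper, we show that the second formula also has a linear Randers counterpart, and we use it to address the quadratic cost.

Let $\mathcal M$ be a smooth closed connected manifold of dimension $d\ge2$, with a smooth Randers metric $\mathcal F_x(v)=|v|_{M(x)}+\omega_x(v)$, where $|\omega|_{M^{-1}}<1$. Introduce the Riemannian metric $g:=(1-|\omega|^2_{M^{-1}})M$, and the vector field $b$ which is $g$-dual to $-\omega$. Norms, gradients and volumes refer to $g$. With $\kappa:=\sqrt{1+|b|^2}$ one has

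$$\mathcal F_x(v)=\kappa|v|-\langle b,v\rangle=\max\{\langle p,v\rangle;\ H_x(p)\le0\},\qquad H_x(p):=|p|^2+2\langle b,p\rangle-1. \tag{1}$$

Let $B:=\langle b,\nabla\rangle$, and let $\mathcal A:=\Delta+\langle X,\nabla\rangle$, where $X$ is any smooth vector field. We study the equation

$$\partial_tu+2\,\partial_t^{1/2}Bu-\mathcal Au=0,\qquad u(0)=f, \tag{2}$$

where $\partial_t^{1/2}$ is the Riemann–Liouville derivative. Under parabolic scaling its three terms have the same order. Unlike an ordinary drift, the middle term therefore survives in the short-time limit. We write $u(t,x)=\int p_t(x,y)f(y)\,dy$ for the solution, see Proposition 2.2, and we let

$$D=D(x,y):=\operatorname{dist}_{\mathcal F}(y,x)$$

be the distance from the source $y$ to the point $x$.

**Theorem 1.1 (Varadhan's formula).** *There are constants $t_0,\Lambda_0,C,N>0$ with the following property. Let $0<t\le t_0$ and $x\neq y$. If $d\ge4$, assume in addition that $D^2\ge2\Lambda_0t$. Then*

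$$C^{-1}\Big(1+\frac{D^2}t\Big)^{-N}\le t^{d/2}\,e^{D^2/4t}\,p_t(x,y)\le C\Big(1+\frac{D^2}t\Big)^{N}. \tag{3}$$

*In particular $p_t(x,y)>0$, and*

$$\big|4t\ln p_t(x,y)+\operatorname{dist}_{\mathcal F}(y,x)^2\big|\le Ct|\ln t|.$$

Since (2) preserves constants, $p_t$ is a Markov kernel for $t\le t_0$ when $d\in\{2,3\}$. In higher dimension it can be negative near the diagonal, see Remark A.2.

The Laplace transform in time, with dual variable $\lambda^2$, turns (2) into $L_\lambda\hat u=f$, where

$$L_\lambda:=\lambda^2+2\lambda B-\mathcal A. \tag{4}$$

For real $\lambda=1/\varepsilon$ and a suitable $X$, the operator $\varepsilon^2L_\lambda$ is the one studied in [5], where $g^{-1}$ is denoted $A_b$. Its Green function is positive and behaves like $e^{-\lambda D}$. Inverting the transform, however, involves complex values of $\lambda$, and the difficulty is to exclude cancellations. We prove that the amplitude which multiplies $e^{-\lambda D}$ is almost non-increasing on the real axis. Complex analysis then shows that it is almost constant, hence free of zeros, on a disc much wider than the saddle point region. No information on the minimizing geodesics is needed.

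**Contributions.** Besides Theorem 1.1, we obtain an asymptotic equivalent of $p_t$ in terms of the real Green function (Theorem 3.3). On tori of dimension 2 and 3, we discretize (2) so that each time step solves the linear system of [5], and we prove a discrete Varadhan formula with a rate (Theorem 4.1). We deduce the convergence of an entropic method for the quadratic transport cost (Corollary 5.1). Changing the order of the time derivatives yields, off the diagonal, any power $q>1$ of the distance (Theorem B.1).

**Outline.** We estimate the Green function of (4) in §2, and invert the Laplace transform in §3. The scheme is analyzed in §4 and applied to optimal transport in §5. The neighborhood of the diagonal, and the other powers of the distance, are treated in the appendices.

**Remark 1.2 (Earlier work).** The Finsler heat flow of Ohta and Sturm [16] is non-linear. Ohta and Suzuki [17] proved an integral Varadhan formula for it, without assuming reversibility. Linear Finsler Laplacians exist [3], but by [22] the Varadhan limit of a smooth second order elliptic operator is a Riemannian distance. Time-fractional diffusions have Varadhan formulas which follow from subordination [12], and again involve a Riemannian distance. For Riemannian costs, the use of heat kernels in Sinkhorn's algorithm was proposed in [20] and analyzed in [4]. We know of no earlier linear evolution equation whose kernel is shown to recover the square of a general smooth Randers distance.

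**Remark 1.3 (Stationary spacetimes).** The operator (4) is also the Laplace transform of $\partial_s^2+2B\partial_s-\mathcal A$, a wave operator on a stationary spacetime whose light rays project to Randers geodesics [8]. Passing from this operator to (2) is a form of Kannai's transmutation [11, 15]. The wave kernel has no sign in general, so transmutation alone does not give the lower bound in (3). The heat *trace* of stationary spacetimes is studied in [21].

**Conventions and notations.** Constants $C,c,N>0$ depend only on $(\mathcal M,\mathcal F,X)$ unless otherwise stated, and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. The Riemannian distance is denoted $r=r(x,y)$, so that $r\asymp D$, and $\|\cdot\|$ is the $L^2$ norm. We set $\Gamma(s):=s^{2-d}$ if $d\ge3$, and $\Gamma(s):=\ln(2+1/s)$ if $d=2$.

## 2 The Green function

### 2.1 Energy estimate and well-posedness

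The first lemma combines Agmon's weights [1] with the multiplier $\bar\lambda$, which is classical for wave equations in the Laplace domain [2].

**Lemma 2.1.** *There is $C_0\ge1$ with the following property. Let $\psi$ be real and Lipschitz, with $H(\nabla\psi)\le-\delta$ a.e. for some $\delta\in(0,1]$. If $\sigma:=\operatorname{Re}\lambda\ge2C_0/\delta$, then $L_\lambda:H^2\to L^2$ is invertible, and*

$$\|e^{\lambda\psi}L_\lambda^{-1}f\|\le\frac2{\delta\sigma|\lambda|}\|e^{\lambda\psi}f\|.$$

*Proof.* Let $L_\lambda u=f$ and $v:=e^{\lambda\psi}u$. Testing the equation with $e^{\lambda\psi}\bar v$ gives

$$\int e^{\lambda\psi}f\bar v=\int-\lambda^2H(\nabla\psi)|v|^2+|\nabla v|^2+2i\lambda\langle\nabla\psi,\operatorname{Im}(\bar v\nabla v)\rangle+2\lambda\bar vBv-\bar v\langle X,\nabla v-\lambda v\nabla\psi\rangle.$$

Multiply by $\bar\lambda$ and take the real part. The third term disappears, and the fourth becomes $-|\lambda|^2\int|v|^2\operatorname{div}b$. Since $|\nabla\psi|\le C$, the last term is bounded by $\|\nabla v\|^2+C|\lambda|^2\|v\|^2$. As $\sigma\geq1$, we obtain

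$$(\sigma\delta-C_0)|\lambda|^2\|v\|^2\le|\lambda|\,\|e^{\lambda\psi}f\|\,\|v\|.$$

This proves the estimate and injectivity. Invertibility follows since $L_\lambda$ has index zero. □

We fix a large constant $\lambda_0\ge2C_0$, and assume from now on that $\operatorname{Re}\lambda\ge\lambda_0$. The choice $\psi=0$ gives

$$\|L_\lambda^{-1}\|\le2/(|\lambda|\operatorname{Re}\lambda). \tag{5}$$

The kernel $G_\lambda(x,y)$ of $L_\lambda^{-1}$ is smooth off the diagonal and holomorphic in $\lambda$. It is positive for real $\lambda$, by the maximum principle. We define the *amplitude*

$$a(\lambda)=a(\lambda;x,y):=e^{\lambda D}G_\lambda(x,y).$$

Consider a ball of radius $\varrho\le C/|\lambda|$, dilated to unit size. There, $\varrho^2L_\lambda$ and its transpose are uniformly elliptic with real principal part, and their coefficients are bounded with all their derivatives. The interior estimates of [9] thus hold with uniform constants, as does Harnack's inequality when $\lambda$ is real. In particular, if $\mathbb B_x$ is the ball of center $x$ and radius $1/(4|\lambda|)$, then

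$$|u(x)|\le C|\lambda|^{d/2}\|u\|_{L^2(\mathbb B_x)}+C|\lambda|^{-2}\|L_\lambda u\|_{L^\infty(\mathbb B_x)}. \tag{6}$$

If $d\le3$, the last term can be replaced with $C|\lambda|^{d/2-2}\|L_\lambda u\|_{L^2(\mathbb B_x)}$.

We understand (2) in the integrated form $u+2I^{1/2}Bu-I^1\mathcal Au=f$, in the sense of distributions on $\mathcal M$. Here $I^\alpha$ is the Riemann–Liouville integral in time, whose Laplace symbol is $s^{-\alpha}$.

**Proposition 2.2.** *For $f\in C^\infty(\mathcal M)$, equation (2) has a unique solution $u\in C([0,\infty),L^2)$ of at most exponential growth. For $t>0$ it has the integral kernel*

$$p_t(x,y)=\frac1\pi\int_{\mathbb R}e^{t\lambda^2}\,G_\lambda(x,y)\,\lambda\,d\mu,\qquad\lambda=\sigma+i\mu, \tag{7}$$

*where $\sigma\geq\lambda_0$ is arbitrary.*

*Proof.* The Laplace transform of a solution must be $\hat u(s)=L_{\sqrt s}^{-1}f$, whence uniqueness. Conversely, by (5),

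$$L_{\sqrt s}^{-1}f-f/s=-s^{-1}L_{\sqrt s}^{-1}(2\sqrt s\,Bf-\mathcal Af)=\mathcal O(|s|^{-3/2})$$

on a right half-plane. Hence $L_{\sqrt s}^{-1}f$ is the transform of a continuous function of exponential growth with initial value $f$, and this function solves (2). By (5), the inversion contour can be moved to the parabola $\operatorname{Re}\sqrt s=\sigma$. Finally, (5) and (6) give $\int|G_\lambda(x,y)|\,dy\le C|\lambda|^{d/2}$, so Fubini's theorem yields (7). □

**Lemma 2.3.** *If $r\operatorname{Re}\lambda\ge1$, then $|a(\lambda)|\le C|\lambda|^{d-1}D$. If $\lambda$ is real and $0<\lambda r\le2$, then $G_\lambda(x,y)\asymp\lambda^{d-2}\Gamma(\lambda r)$.*

*Proof.* Let $\sigma:=\operatorname{Re}\lambda$, and choose

$$\delta:=\min\{1,\ 2C_0(\max D)/(\sigma D)\},\qquad\psi:=(1-\delta)\operatorname{dist}_{\mathcal F}(y,\cdot).$$

Then $\sigma\delta\ge\max\{2C_0,c/D\}$ and $\sigma\delta D\le C$. Since $H$ is convex and $H(0)=-1$, one has $H(\nabla\psi)\le-\delta$ a.e. For $f$ supported in $\mathbb B_y$, Lemma 2.1 therefore gives

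$$\|L_\lambda^{-1}f\|_{L^2(\mathbb B_x)}\le CD|\lambda|^{-1}e^{-\sigma D}\|f\|.$$

The balls $\mathbb B_x$ and $\mathbb B_y$ are disjoint. By (6) and duality, $\|G_\lambda(x,\cdot)\|_{L^2(\mathbb B_y)}\le CD|\lambda|^{d/2-1}e^{-\sigma D}$. The first claim follows from (6) applied to the transposed operator at $y$.

Let now $\lambda$ be real, and let $G'$ be the Dirichlet Green function, with pole $y$, of the ball of center $y$ and radius $3/\lambda$. The classical estimate $G'\asymp\lambda^{d-2}\Gamma(\lambda r)$ holds for $\lambda r\le2$, with uniform constants by the above dilation. The maximum principle and the first claim give $0\le G_\lambda-G'\le C\lambda^{d-2}$, which concludes the proof. □

### 2.2 Logarithmic transformation

Fix $y$ and a real $\lambda\ge\lambda_0$, and define $m$ on $\mathcal M\setminus\{y\}$ by

$$G_\lambda(x,y)=C_1\lambda^{d-2}e^{-m(x)}.$$

By Lemma 2.3 we can choose $C_1$ so that $m\ge1$ where $\lambda r\ge1$. In addition $m\le C$ where $\lambda r=1$. The equation $L_\lambda e^{-m}=0$ reads

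$$Z:=\mathcal Am=|\nabla m|^2+2\lambda Bm-\lambda^2=\lambda^2H(\nabla m/\lambda). \tag{8}$$

The next lemma adapts the Cheng–Yau gradient estimate [6], in the sharp form of Li and Wang [13], to the Randers Hamiltonian.

**Lemma 2.4.** *One has $Z\le C\lambda/r$ wherever $\lambda r\ge1$.*

*Proof.* Let $V:=\nabla m+\lambda b$. We use Bochner's formula, and the fact that the commutator $[\mathcal A,B]$ has order at most two, to obtain

$$\mathcal AZ-2\langle V,\nabla Z\rangle\ge2|\nabla^2m|^2-C\big(|\nabla m|^2+\lambda|\nabla m|+\lambda|\nabla^2m|\big).$$

Where $Z>0$, (8) gives $|\nabla m|^2+|V|^2\le C(\lambda^2+Z)$ and $Z^2\le2d|\nabla^2m|^2+C|\nabla m|^2$. At such points,

$$\mathcal AZ\ge2\langle V,\nabla Z\rangle+Z^2/(2d)-C(\lambda^2+Z). \tag{9}$$

Fix $x$ with $\lambda r(x,y)\ge1$, and let $\varrho:=c\,r(x,y)$ with $c$ small. Take a cutoff $0\le\varphi\le1$ supported in the ball of center $x$ and radius $\varrho$, with $\varphi(x)=1$, $|\nabla\varphi|\le C\sqrt\varphi/\varrho$ and $|\mathcal A\varphi|\le C/\varrho^2$.

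If $W:=\varphi Z$ has a positive maximum, then at the maximum point $\varphi\nabla Z=-Z\nabla\varphi$ and $\varphi\mathcal AZ\le CZ/\varrho^2$. Multiplying (9) by $\varphi^2$ gives, at that point,

$$W^2\le C\big(\lambda^2+W+W/\varrho^2+(\lambda+\sqrt W)W/\varrho\big).$$

Hence $Z(x)\le\max W\le C(\lambda+\varrho^{-2}+\lambda/\varrho)\le C\lambda/r$, since $1/\lambda\le r\le\operatorname{diam}\mathcal M$. □

### 2.3 Dependence on the relaxation parameter

**Proposition 2.5.** *For all $x\ne y$, real $\lambda\ge\lambda_0$, and $1\le\theta\le1+c$,*

$$c\,(2+\lambda r)^{-N}\le\frac{a(\lambda)}{\lambda^{d-2}\Gamma(\lambda r)}\le C\,(2+\lambda r)^N, \tag{10}$$

$$a(\theta\lambda)\le C\,(2+\lambda r)^{C(\theta-1)}\,a(\lambda). \tag{11}$$

*Proof.* If $\lambda r\le1$, both claims follow from Lemma 2.3. We thus work on the set $\{\lambda r\ge1\}$.

*Proof of (10).* By (1) and the convexity of $H$, one has $\langle p,v\rangle\le(1+H(p)_+)\mathcal F(v)$ for all $p,v$. Parametrize a minimal $\mathcal F$-geodesic from $y$ to $x$ by arc length $s$. Its last crossing of $\{\lambda r=1\}$ occurs at some $s\ge c/\lambda$. After that crossing, (8) and Lemma 2.4 give $dm/ds\le\lambda+C/s$. Integrating gives an upper bound for $m$, and Lemma 2.3 gives a lower bound:

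$$|m-\lambda D|\le C\ln(2+\lambda r). \tag{12}$$

This proves (10).

*Proof of (11).* By (12) one has $m\le C\lambda r$, hence $Z\le C_2\lambda^2/m$ by Lemma 2.4. Let $\alpha:=C_2(\theta-1)$, which is at most $1$ if $c$ is small, and let $\Phi(m):=m-\alpha\ln m$. Eliminating $Bm$ by means of (8), we find

$$e^{\theta\Phi(m)}L_{\theta\lambda}e^{-\theta\Phi(m)}=\theta^2\lambda^2(1-\Phi')-\theta(\theta-1)\Phi'Z+\big(\theta^2\Phi'(1-\Phi')+\theta\Phi''\big)|\nabla m|^2.$$

Here $\Phi'=1-\alpha/m\in[0,1]$ and $\Phi''\ge0$. The first term dominates the second by the choice of $\alpha$, so $e^{-\theta\Phi(m)}$ is a super-solution.

On $\{\lambda r=1\}$ one has $G_{\theta\lambda}\le C\lambda^{d-2}$ and $m\le C$. The maximum principle gives $G_{\theta\lambda}\le C\lambda^{d-2}e^{-\theta m}m^{\theta\alpha}$ on $\{\lambda r\ge1\}$. Therefore

$$a(\theta\lambda)/a(\lambda)\le Ce^{(\theta-1)(\lambda D-m)}m^{2\alpha},$$

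and (11) follows from (12). □

## 3 Varadhan's formula

### 3.1 From the real axis to a complex disc

The following consequence of the two-constants theorem [18] turns the one-sided bound (11) into a two-sided one.

**Lemma 3.1.** *Let $\phi$ be holomorphic on $\{|z|<R\}$, with $\phi(0)=1$. Assume that $|\phi|\le e^\Theta$ on this disc and $|\phi|\le Q$ on the segment $[0,R)$, where $\Theta,Q\ge1$. Then*

$$|\phi(z)|\le Qe^{2\Theta\sqrt{|z|/R}}\ \ \text{ if }|z|<R,\qquad\quad|\phi(z)-1|\le9Q\Theta^2|z|/R\ \ \text{ if }|z|<R/\Theta^2.$$

*Proof.* On the upper half of the unit disc, $w\mapsto\ln|\phi(Rw^2)|$ is subharmonic. It is at most $\Theta$ everywhere, and at most $\ln Q$ on the diameter. The harmonic measure of the arc is

$$\frac2\pi\arctan\frac{2\operatorname{Im}w}{1-|w|^2}\le\frac4\pi\arctan|w|\le2|w|,$$

which gives the first bound. In particular $|\phi-1|\le9Q$ for $|z|<R/\Theta^2$, and Schwarz's lemma gives the second bound. □

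**Proposition 3.2.** *Let $x\ne y$ and $\sigma>0$ be such that $\Lambda:=\sigma D\ge\Lambda_0$, where $\Lambda_0$ is a large constant. Then*

$$|a(\lambda)/a(\sigma)|\le C\Lambda^N|\lambda/\sigma|^{d-1}\qquad\text{if }\operatorname{Re}\lambda\ge\sigma/2,$$

$$|a(\lambda)/a(\sigma)-1|\le C\Lambda^{-1/4}\qquad\text{if }|\lambda-\sigma|\le\sigma\Lambda^{-1/3}.$$

*Proof.* For $\Lambda_0$ large, one has $\sigma/2\ge\lambda_0$ and $\sigma r/2\ge1$. The first bound then follows from Lemma 2.3 and (10).

Let $\phi(z):=a(\sigma+z)/a(\sigma)$ and $R:=\sigma/\ln\Lambda$. Lemma 3.1 applies with $\Theta=C\ln\Lambda$ by the first bound, and with $Q=C$ by (11). It gives $|\phi(z)-1|\le C(\ln\Lambda)^3|z|/\sigma$ for $|z|<c\sigma/(\ln\Lambda)^3$, which implies the second bound. □

### 3.2 The saddle point

**Theorem 3.3.** *Uniformly over all $x\ne y$ and $t>0$ such that $\Lambda:=D^2/(2t)\ge\Lambda_0$,*

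$$p_t(x,y)=\big(1+\mathcal O(\Lambda^{-1/4})\big)\,\frac{D}{2\sqrt\pi\,t^{3/2}}\;e^{D^2/4t}\;G_{D/2t}(x,y).$$

*Proof.* Choose $\sigma:=D/(2t)$ in (7), so that $\sigma D=\Lambda$. On the line $\lambda=\sigma+i\mu$ one has $t\lambda^2-\lambda D=-t\mu^2-D^2/4t$. With $\mu=\sigma v$ we obtain

$$p_t(x,y)=\frac{\sigma^2a(\sigma)}\pi\,e^{-D^2/4t}\int_{\mathbb R}e^{-\Lambda v^2/2}\,\frac{a(\sigma(1+iv))}{a(\sigma)}\,(1+iv)\,dv.$$

We apply Proposition 3.2. On $\{|v|\le\Lambda^{-1/3}\}$, the factor multiplying the Gaussian is $1+\mathcal O(\Lambda^{-1/4})$. The remaining values of $v$ contribute $\mathcal O(e^{-c\Lambda^{1/3}})$. The integral therefore equals $(1+\mathcal O(\Lambda^{-1/4}))\sqrt{2\pi/\Lambda}$, and

$$p_t(x,y)=\big(1+\mathcal O(\Lambda^{-1/4})\big)\frac{\sigma\,a(\sigma)}{\sqrt{\pi t}}\,e^{-D^2/4t}. \tag{13}$$

Since $a(\sigma)=e^{D^2/2t}G_\sigma(x,y)$, this is the announced formula. □

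*Proof of Theorem 1.1.* Increase $\Lambda_0$ so that the first factor in (13) lies in $[1/2,2]$. If $D^2\ge2\Lambda_0t$, then (3) follows from (13) and (10), because $t\sigma^2=\Lambda/2$ and $\sigma r\asymp\Lambda$. If $D^2<2\Lambda_0t$ and $d\in\{2,3\}$, then (3) reduces to $p_t\asymp t^{-d/2}$, which is Proposition A.1. □

## 4 The numerical scheme

In this section $\mathcal M=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$. We write $A_b$ for the matrix of $g^{-1}$, and choose $X$ so that $\mathcal Au=\operatorname{Tr}(A_b\nabla^2u)$ in Cartesian coordinates. The grid is $\mathbb T_h:=h\mathbb Z^d/\mathbb Z^d$, where $1/h$ is an integer, and we set $\ell:=|\ln h|$.

We use the spatial discretization of [5], based on Selling's decomposition. By [5, Theorem 3.8, Propositions B.5 and B.8], there are a finite set $E\subset\mathbb Z^d$ and Lipschitz weights $\rho_e\ge0$ such that $A_b=\sum_{e\in E}\rho_e\,ee^\top$. They have the *spanning property*: at each point $x$, the offsets $e$ such that $\rho_e(x)\ge c$ contain a basis of $\mathbb Z^d$. Define

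$$\mathcal A_hu(x):=\sum_{e\in E}\rho_e\frac{u(x+he)-2u(x)+u(x-he)}{h^2},$$

$$B_hu(x):=\sum_{e\in E}\rho_e\,(e^\top A_b^{-1}b)\,\frac{u(x+he)-u(x-he)}{2h},$$

and $L_{\lambda,h}:=\lambda^2+2\lambda B_h-\mathcal A_h$. One can write

$$L_{\lambda,h}u(x)=\lambda^2u(x)+\sum_{e\in\pm E}\beta_e(x)\big(u(x)-u(x+he)\big), \tag{14}$$

where $\beta_e\ge0$ when $0<\lambda\le c/h$. In that range, $L_{\lambda,h}$ obeys the discrete comparison principle.

In time, we use the implicit Euler convolution quadrature [14], with $n$ steps of size $\tau:=t/n$. Define $\varpi_i$ by $\sum_{i\geq0}\varpi_i\zeta^i=(1-\zeta)^{1/2}$. Starting from $u^0=f$, we solve

$$u^j-u^{j-1}+2\sqrt\tau\sum_{i=0}^{j-1}\varpi_i\,B_hu^{j-i}-\tau\mathcal A_hu^j=0,\qquad1\le j\le n. \tag{15}$$

Each step inverts the same matrix $\operatorname{Id}+2\sqrt\tau B_h-\tau\mathcal A_h$, which is the scheme of [5] with $\varepsilon=\sqrt\tau$. The output is the Cesàro sum of integer order $k\ge0$,

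$$Tf:=\tau^k\sum_{j=1}^n\binom{n-j+k-1}{n-j}u^j,$$

which reduces to $u^n$ when $k=0$. Taking $k$ large moves the saddle point away from the origin, even when $x$ is close to $y$.

Finally, fix a smooth function $0\le\chi\le1$, supported in the Euclidean unit ball, with $\chi(0)=1$. Constants may now depend on $\chi$. Let $\chi_{w,y}:=\chi((\cdot-y)/w)$, and define

$$K_h(x,y):=(T\chi_{t,y})(x),\qquad x,y\in\mathbb T_h.$$

**Theorem 4.1 (Discrete Varadhan formula).** *There are $h_0,C_3,C>0$ with the following property. Assume that*

$$h\le h_0,\qquad t\ge h^{2/3}\ell,\qquad kt\le1,\qquad nt\ge C_3.$$

*Then for all $x,y\in\mathbb T_h$ such that $k+D^2/t\ge\ell^7$, one has $K_h(x,y)>0$ and*

$$\big|4t\ln K_h(x,y)+\operatorname{dist}_{\mathcal F}(y,x)^2\big|\le C\Big((k+1)\,t\ell+\frac1{nt}\Big). \tag{16}$$

*In particular, the choice*

$$t=h^{2/3}\ell,\qquad k=\lceil\ell^7\rceil,\qquad n=\lceil t^{-2}\rceil \tag{17}$$

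*gives an error $\mathcal O(h^{2/3}\ell^9)$ for all pairs of grid points.*

We assume below that $h$ is small, and we increase $\lambda_0$ when needed.

### 4.1 Stability

**Lemma 4.2.** *The bound (5) holds for $L_{\lambda,h}$ in the $\ell^2$ operator norm. Moreover, if $\lambda_0\le\sigma<\tau^{-1/2}$, then*

$$Tf=\frac1\pi\int_{\mathbb R}(1-\tau\lambda^2)^{-n}\lambda^{1-2k}L_{\lambda,h}^{-1}f\,d\mu,\qquad\lambda=\sigma+i\mu. \tag{18}$$

*Proof.* Let $\delta^eu(x):=(u(x+he)-u(x))/h$ and $\mathcal E:=\sum_{x,e}\rho_e(x)|\delta^eu(x)|^2$. By the spanning property and the continuity of the weights, each $\delta^eu(x)$ is a sum of boundedly many terms $\pm\delta^{e'}u(x')$, where $|x'-x|\le Ch$ and $\rho_{e'}(x')\ge c/2$. Hence $\sum_e\|\delta^eu\|^2\le C\mathcal E$.

Since the coefficients are Lipschitz, summation by parts gives

$$|\operatorname{Re}\langle B_hu,u\rangle|\le C\|u\|^2,\qquad|\langle\mathcal A_hu,u\rangle+\mathcal E|\le C\sqrt{\mathcal E}\,\|u\|.$$

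Therefore $\operatorname{Re}\big(\bar\lambda\langle L_{\lambda,h}u,u\rangle\big)\ge(\operatorname{Re}\lambda-C)|\lambda|^2\|u\|^2$, which proves the first claim.

By (15), one has $\sum_{j\ge1}u^j\zeta^{j-1}=\tau^{-1}L_{\lambda,h}^{-1}f$, where $\tau\lambda^2=1-\zeta$. Thus $Tf$ is the coefficient of $\zeta^{n-1}$ in $\tau^{-1}\lambda^{-2k}L_{\lambda,h}^{-1}f$. In the variable $\lambda$, Cauchy's formula expresses it as minus the residue at $\tau^{-1/2}$ of $2(1-\tau\lambda^2)^{-n}\lambda^{1-2k}L_{\lambda,h}^{-1}f$. This function is $\mathcal O(|\lambda|^{-2n})$, so closing the contour of (18) to the right concludes the proof. □

### 4.2 Comparison with the continuous problem

Fix a source $y\in\mathbb T_h$ and a small width $w>0$, and let

$$U_\lambda:=L_\lambda^{-1}\chi_{w,y},\qquad U_{\lambda,h}:=L_{\lambda,h}^{-1}\chi_{w,y}.$$

In the next two lemmas, $\lambda$ is real and $\lambda_0\le\lambda\le C_*/w$. The constants may depend on $C_*$.

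**Lemma 4.3.** *For all $x$, with $D=D(x,y)$, and for $1\le\theta\le1+c$,*

$$U_\lambda\le1,\qquad w^C\le e^{\lambda D}U_\lambda\le w^{-C},\qquad e^{\theta\lambda D}U_{\theta\lambda}\le Cw^{-C(\theta-1)}e^{\lambda D}U_\lambda. \tag{19}$$

*Moreover $|\partial^jU_\lambda(x')|\le Cw^{-j}U_\lambda(x)$ whenever $j\le4$ and $|x'-x|\le w$.*

*Proof.* The maximum principle gives $U_\lambda\le\lambda^{-2}\le1$. For $z$ in the support of $\chi_{w,y}$ one has $\lambda|D(x,z)-D(x,y)|\le C$. The other bounds in (19) thus follow by integrating (10) and (11) against $\chi_{w,y}$.

If $|x-y|\le5w$, then (10) also gives $U_\lambda(x)\ge cw^2$. Otherwise $\chi_{w,y}$ vanishes on the ball of center $x$ and radius $4w$. In both cases, $w^{2+j}|\partial^j\chi_{w,y}|\le C_jU_\lambda(x)$ on that ball, for every $j$. The last claim follows from Harnack's inequality with a right-hand side and from Schauder's estimates, applied at scale $w$. □

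**Lemma 4.4.** *There is a constant $C_4$ with the following property. If $h\le cw$ and $\eta:=C_4h^2w^{-4}\lambda^{-2}\le1/2$, then on $\mathbb T_h$*

$$\tfrac12U_\lambda^{1+\eta}\le U_{\lambda,h}\le2U_\lambda^{1-\eta}.$$

*Proof.* Write $U:=U_\lambda$. By Taylor's formula and Lemma 4.3, we can choose $C_4$ so that

$$|L_{\lambda,h}U-\chi_{w,y}|\le\tfrac12C_4h^2w^{-4}U=\tfrac12\eta\lambda^2U.$$

The coefficients $\beta_e$ in (14) are non-negative. The concavity of $s^{1-\eta}$, the convexity of $s^{1+\eta}$, and the bound $U\le1$ therefore give

$$L_{\lambda,h}U^{1-\eta}\ge U^{-\eta}\big((1-\eta)L_{\lambda,h}U+\eta\lambda^2U\big)\ge\tfrac12\chi_{w,y},$$

$$L_{\lambda,h}U^{1+\eta}\le U^{\eta}\big((1+\eta)L_{\lambda,h}U-\eta\lambda^2U\big)\le2\chi_{w,y}.$$

We conclude by the comparison principle. □

Denote by $G_{\lambda,h}(x,y)$ the entries of the matrix $L_{\lambda,h}^{-1}$. We extend the upper bound to complex $\lambda$ by a Phragmén–Lindelöf argument.

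**Lemma 4.5.** *For $\lambda=\sigma+i\mu$ with $\sigma\ge\lambda_0$,*

$$\ln|e^{\lambda D}G_{\lambda,h}(x,y)|\le C\big(\ell+h^2\sigma^3+h\sigma|\mu|\big). \tag{20}$$

*Proof.* By Lemma 4.2 one has $|G_{\lambda,h}|\le1$, so the left-hand side is always at most $\sigma D$.

Let $c_1>0$ be small, and let $\lambda\le2c_1/h$ be real. Choose $w=1/\lambda$, so that $\eta=C_4h^2\lambda^2$. Since $L_{\lambda,h}^{-1}$ has non-negative entries and $\chi(0)=1$, one has $G_{\lambda,h}(x,y)\le U_{\lambda,h}(x)$. Lemmas 4.3 and 4.4 then give (20) for such $\lambda$.

By conjugation we may assume $\mu\ge0$. Write $\lambda=\lambda_0+z$, and consider the quarter disc $\{|z|\le c_1/h,\ 0\le\arg z\le\pi/2\}$. The harmonic polynomial

$$P(z):=h^2\operatorname{Re}z^3+2c_1h\operatorname{Im}z^2$$

vanishes on the imaginary axis and equals $h^2z^3$ on the real axis. On the arc, with $\vartheta:=\arg z$,

$$P(z)=c_1^2\,(1+4\sin\vartheta-4\sin^2\vartheta)\operatorname{Re}z\ge c_1^2\operatorname{Re}z.$$

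The left-hand side of (20) is subharmonic, and it is at most $C(\ell+P)$ on the boundary of the quarter disc. The same bound holds inside, which gives (20) there.

Outside the quarter disc, $\sigma$ or $\mu$ exceeds $c_1/(2h)$. Then $\sigma D\le C(h^2\sigma^3+h\sigma\mu)$, and (20) holds as well. □

### 4.3 Convergence

*Proof of Theorem 4.1.* The assumptions imply $t\ell^7\le C$, so $t$ is small with $h$. We take $w=t$, and define

$$S(\lambda):=-n\ln(1-\tau\lambda^2)-2k\ln\lambda-\lambda D,\qquad a_h(\lambda):=\lambda\,e^{\lambda D}U_{\lambda,h}(x).$$

Then (18) reads $K_h(x,y)=\frac1\pi\int e^{S(\lambda)}a_h(\lambda)\,d\mu$.

*Step 1: the saddle point.* The function $S$ is strictly convex on $(0,\tau^{-1/2})$. Let $\sigma$ be its minimizer, which solves

$$\frac{2t\sigma}{1-\tau\sigma^2}-\frac{2k}\sigma=D.$$

Let $\sigma_1:=(D+\sqrt{D^2+16kt})/(4t)$ be the solution for $\tau=0$. One has $\sigma_1\le C/t$, hence $\tau\sigma_1^2\le1/2$ if $C_3$ is large. Then $S'(\sigma_1/2)\le0\le S'(\sigma_1)$, so $\sigma_1/2\le\sigma\le\sigma_1$. Consequently

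$$\sigma\le C/t,\qquad t\sigma^2\asymp k+D^2/t\ge\ell^7. \tag{21}$$

Direct differentiation gives $S''(\sigma)\asymp t$, and $|S'''(\sigma+i\mu)|\le Ct/\sigma$ for $|\mu|\le\sigma$. Also $|1-\tau\lambda^2|\ge(1-\tau\sigma^2)(1+\tau\mu^2)$ on the line $\lambda=\sigma+i\mu$. In the variable $v:=\mu\sqrt t$, we thus have

$$\big|e^{S(\lambda)-S(\sigma)}\big|\le\Big(1+\frac{v^2}n\Big)^{-n},\qquad S(\lambda)-S(\sigma)=-\frac{S''(\sigma)}{2t}v^2+\mathcal O(\ell^{-7/2}|v|^3), \tag{22}$$

where the expansion is valid for $|v|\le\sigma\sqrt t$.

*Step 2: the amplitude on the real axis.* Let $\lambda\in[\sigma,2\sigma]$. Since $h^2\le t^3$, the exponent of Lemma 4.4 satisfies $\eta\le C/(t\sigma^2)$, which is small by (21). By (19) and (21),

$$|\ln U_\lambda(x)|\le\lambda D+C\ell\le Ct\sigma^2.$$

Hence $\eta|\ln U_\lambda(x)|\le C$, and $U_{\lambda,h}(x)\asymp U_\lambda(x)$.

Let $\phi(z):=a_h(\sigma+z)/a_h(\sigma)$ and $R:=\ell^{5/2}/\sqrt t$. By (21) one has $R\le C\sigma/\ell$. Using (19) again, we obtain

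$$a_h(\sigma)>0,\qquad|\ln a_h(\sigma)|\le C\ell,\qquad0<\phi\le C\ \text{ on }[0,R]. \tag{23}$$

*Step 3: the amplitude in the complex plane.* The assumption $t\ge h^{2/3}\ell$ gives $h^2\sigma^3\le C$ and $h\sigma\le C\ell^{-3/2}\sqrt t$. Sum (20) over the grid points in the support of $\chi_{t,y}$, and use $\sigma t\le C$ and (23). This yields

$$\ln|\phi(z)|\le C\ell+C\ell^{-3/2}\sqrt t\,|\operatorname{Im}z|,\qquad|\operatorname{Re}z|\le\sigma/2. \tag{24}$$

Lemma 3.1 therefore applies on $\{|z|<R\}$, with $\Theta=C\ell$ and $Q=C$. It gives

$$|\phi(iv/\sqrt t)-1|\le C\ell^{-1/2}|v|\qquad\text{if }|v|<c\,\ell^{1/2}, \tag{25}$$

and $|\phi(iv/\sqrt t)|\le C\exp(C\ell^{-1/4}|v|^{1/2})$ if $|v|<\ell^{5/2}$. For larger $|v|$ we use (24). Altogether $|\phi(iv/\sqrt t)|\le Ce^{|v|}$ for all real $v$.

Independently, Lemma 4.2 and (23) give $|\phi(iv/\sqrt t)|\le e^{\sigma D+C\ell}\le e^{C_5/t}$, where $C_5$ does not depend on $C_3$.

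*Step 4: positivity.* We have

$$K_h(x,y)=\frac{e^{S(\sigma)}a_h(\sigma)}{\pi\sqrt t}\,J,\qquad J:=\int_{\mathbb R}e^{S(\sigma+iv/\sqrt t)-S(\sigma)}\,\phi(iv/\sqrt t)\,dv,$$

and $J$ is real. For $|v|\le\sqrt n$, the integrand is bounded by $Ce^{|v|-v^2/2}$. For $|v|\ge\sqrt n$, it is bounded by

$$e^{C_5/t}\,2^{-n/2}\,(1+v^2/n)^{-n/2}\le(1+v^2/2)^{-1},$$

provided $C_3\ge2C_5/\ln2$. These bounds are integrable and independent of the parameters. By (22), (25) and dominated convergence, $J-\sqrt{2\pi t/S''(\sigma)}\to0$ along any sequence of admissible data with $h\to0$. Hence $J\asymp1$ for $h\le h_0$. It follows that $K_h(x,y)>0$ and $\ln K_h(x,y)=S(\sigma)+\mathcal O(\ell)$.

*Step 5: the critical value.* On the one hand,

$$S(\sigma)\ge t\sigma^2-\sigma D-2k\ln\sigma\ge-D^2/4t-Ck\ell.$$

On the other hand, $-\ln(1-s)\le s+s^2$ for $0\le s\le1/2$, and $0\le\sigma_1-D/2t\le\sqrt{k/t}$. Therefore

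$$S(\sigma)\le S(\sigma_1)\le t\sigma_1^2-\sigma_1D+n\tau^2\sigma_1^4\le-D^2/4t+k+C/(nt^2).$$

Multiplying by $4t$ gives (16). □

## 5 Application to regularized optimal transport

We keep the setting of §4, with the parameters (17). Let $\nu_0,\nu_1$ be arbitrary probability measures on the torus, and let

$$\mathcal W:=\min_P\int\operatorname{dist}_{\mathcal F}(y,x)^2\,dP(x,y),$$

where the plan $P$ has marginal $\nu_0$ in $y$ and $\nu_1$ in $x$. Move each of the two measures to the nearest grid points, and define

$$\mathcal W_h:=\min_P\ 4t\sum_{x,y\in\mathbb T_h}P(x,y)\ln\frac{P(x,y)}{K_h(x,y)}, \tag{26}$$

where $P$ now has these discrete marginals.

**Corollary 5.1.** *For $h$ small, (26) has a unique minimizer $P_h$, to which Sinkhorn's algorithm with the matrix $K_h$ converges. One has*

$$|\mathcal W_h-\mathcal W|+\Big|\int\operatorname{dist}_{\mathcal F}(y,x)^2\,dP_h-\mathcal W\Big|\le Ch^{2/3}|\ln h|^9,$$

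*with $C$ independent of $\nu_0$ and $\nu_1$. Every weak limit point of $P_h$, as $h\to0$, is an optimal plan for $\mathcal W$.*

*Proof.* All entries of $K_h$ are positive by Theorem 4.1, so the first claim is classical [19, Chapter 4]. Any plan on the grid satisfies $-2d\ell\le\sum P\ln P\le0$. By Theorem 4.1, the objective of (26) thus differs from $\int D^2\,dP$ by $\mathcal O(h^{2/3}\ell^9)$, uniformly in $P$. Since $D^2$ is Lipschitz, moving the marginals to the grid changes the optimal cost by $\mathcal O(h)$. The estimate follows, and the last claim is obtained by passing to the weak limit. □

Sinkhorn's algorithm only needs products with $K_h$ and $K_h^\top$, so the dense matrix is never formed. A product with $K_h$ consists of one convolution with $\chi(\cdot/t)$, followed by the $n\le h^{-4/3}$ steps (15), which share a single sparse factorization. The memory sums cost $\mathcal O(n\ln^2n)$ vector operations by the method of [10]. By (18), the transpose $T^\top$ is obtained by running the same recursion with $B_h^\top$ and $\mathcal A_h^\top$.

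## 6 Conclusions

The squared Randers distance is the Varadhan limit of a linear equation, provided the drift is coupled to a half-order time derivative. This removes, for smooth metrics on tori of dimension 2 and 3, the restriction to the distance cost in the transport method of [5].

Several questions remain. We assumed smooth coefficients and no boundary, whereas [5] allows Lipschitz coefficients and Dirichlet conditions. Our discrete analysis requires a mollified source, and the logarithmic factors are not optimized. Finally, the results concern exact arithmetic: we have neither analyzed rounding errors nor tested the scheme numerically.

## A The kernel near the diagonal

We freeze the coefficients at the source, and use the positivity of the Euclidean wave kernel in dimension 2 and 3.

**Proposition A.1.** *Let $d\in\{2,3\}$. If $t$ is small enough and $0<D^2\le2\Lambda_0t$, then $p_t(x,y)\asymp t^{-d/2}$.*

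*Proof.* We use normal coordinates $\xi$ centered at $y$, so that $r=|\xi|$, and we write $b_0:=b(y)$ and $\kappa_0:=\kappa(y)$.

*The frozen kernel.* For $\operatorname{Re}w>0$, the decaying fundamental solution of $w^2-\Delta$ on $\mathbb R^d$ is $\int e^{-ws}\,d\nu_r(s)$, where

$$\nu_r=\frac{\delta_r}{4\pi r}\quad(d=3),\qquad d\nu_r(s)=\frac{\mathbf 1_{s>r}\,ds}{2\pi\sqrt{s^2-r^2}}\quad(d=2).$$

Conjugating by $e^{\lambda\langle b_0,\xi\rangle}$, we find that $L_\lambda^0:=\lambda^2+2\lambda\langle b_0,\nabla\rangle-\Delta$ has the fundamental solution

$$G^0_\lambda(\xi)=\int e^{-\lambda(\kappa_0s-\langle b_0,\xi\rangle)}\,d\nu_r(s).$$

The inversion formula (7) maps $e^{-\lambda s}$ to $q_t(s):=(4\pi)^{-1/2}t^{-3/2}s\,e^{-s^2/4t}$. It thus maps $G^0_\lambda$ to

$$p_t^0(\xi)=\int q_t(\kappa_0s-\langle b_0,\xi\rangle)\,d\nu_r(s).$$

For $s\ge r$ one has $\kappa_0s-\langle b_0,\xi\rangle\asymp s$, so the integrand lies between $c\,q_{ct}(s)$ and $Cq_{Ct}(s)$. Since $\int q_t\,d\nu_r$ is the Euclidean heat kernel, we obtain $p_t^0\asymp t^{-d/2}$ for $r^2\le Ct$.

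*The error.* Let $\varphi$ be a smooth cutoff supported in the chart, with $\varphi(0)=1$ and $\nabla\varphi(0)=-X(y)/2$. In normal coordinates,

$$L_\lambda-L^0_\lambda=\mathcal O(r^2)\,\partial^2+\big(\mathcal O(|\lambda|r)-X\big)\cdot\partial.$$

Since $\varphi X+2\nabla\varphi=\mathcal O(r)$, it follows that $L_\lambda(\varphi G^0_\lambda)=\delta_y+\mathcal R$, where

$$|\mathcal R|\le C|\lambda|\sum_{j\le2}r^j|\partial^jG^0_\lambda|.$$

Write $\lambda=z/\sqrt t$ with $\operatorname{Re}z=1$, so that $G^0_\lambda(\xi)=t^{1-d/2}G_z^0(\xi/\sqrt t)$. Explicitly, $G_z^0$ equals $e^{-z\mathcal F_y(\xi)}/(4\pi r)$ if $d=3$. If $d=2$ it equals $e^{z\langle b_0,\xi\rangle}K_0(\kappa_0zr)/(2\pi)$, where $K_0$ is the modified Bessel function.

For $j\le2$, the functions $r^j\partial^jG^0_z$ thus decay exponentially and have a singularity of order at most $1/r$, respectively $|\ln r|$. Their $L^2(\mathbb R^d)$ norms are $\mathcal O(|z|^N)$. Hence $\|\mathcal R\|\le C|z|^Nt^{1/2-d/4}$.

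By (5) and the version of (6) for $d\le3$, the norm of $L_\lambda^{-1}:L^2\to L^\infty$ is at most $C|z|^{d/2}t^{1-d/4}$. Therefore

$$|G_\lambda(\cdot,y)-\varphi G^0_\lambda|\le C|z|^Nt^{(3-d)/2}.$$

Inserting this into (7) with $\sigma=t^{-1/2}$ gives $|p_t-\varphi p_t^0|\le Ct^{(1-d)/2}$. This error is negligible compared with $t^{-d/2}$, and $\varphi=1+\mathcal O(\sqrt t)$ in the region considered. □

**Remark A.2 (Absence of a maximum principle).** On $\mathbb R^5$, with constant coefficients and $X=0$, one has $G_\lambda^0=(1+\kappa\lambda r)e^{-\lambda\mathcal F(\xi)}/(8\pi^2r^3)$. Formula (7) then gives

$$p_t^0(\xi)=\frac{e^{-\mathcal F(\xi)^2/4t}}{16\pi^{5/2}t^{3/2}r^3}\Big(\frac{\kappa r\,\mathcal F(\xi)^2}{2t}-\langle b,\xi\rangle\Big).$$

If $b\ne0$, this is negative at some points arbitrarily close to the source, for every $t>0$.

## B Other powers of the distance

Let $q>1$ and $\gamma:=1-1/q$, in any dimension $d\ge2$. For $x\ne y$, we define the fundamental solution of $\partial_t^{2\gamma}+2\partial_t^\gamma B-\mathcal A$ by Laplace inversion:

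$$p_t^{\gamma}(x,y):=\frac1{2\pi i}\int_{\operatorname{Re}s=s_0}e^{st}\,G_{s^\gamma}(x,y)\,ds.$$

By Lemma 2.3, this integral converges absolutely and does not depend on $s_0$, provided $s_0$ is large.

**Theorem B.1.** *Uniformly for $(x,y)$ in a compact set disjoint from the diagonal, $p^\gamma_t(x,y)>0$ for small $t$, and*

$$\lim_{t\to0}-t^{q-1}\ln p_t^\gamma(x,y)=(1-\gamma)\gamma^{q-1}\operatorname{dist}_{\mathcal F}(y,x)^q.$$

*Proof.* Choose $s_0:=(\gamma D/t)^q$, and let $\sigma:=s_0^\gamma$ and $\Lambda:=\sigma D$, so that $ts_0=\gamma\Lambda$. For $s=s_0(1+iv)$ one has

$$st-Ds^\gamma=-(1-\gamma)\Lambda-\Lambda\Psi(v),\qquad\Psi(v):=(1+iv)^\gamma-1-i\gamma v.$$

Near the origin, $\Psi(v)=\frac12\gamma(1-\gamma)v^2+\mathcal O(|v|^3)$. Moreover, with positive constants depending on $\gamma$,

$$\operatorname{Re}\Psi(v)=c_\gamma\int_0^\infty(1-\cos v\varsigma)\,e^{-\varsigma}\varsigma^{-1-\gamma}\,d\varsigma\ge c\min\{v^2,|v|^\gamma\}.$$

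In particular $\operatorname{Re}s^\gamma\ge\sigma$, so Proposition 3.2 applies. On $\{|v|\le\Lambda^{-2/5}\}$ it gives $a(s^\gamma)=(1+o(1))\,a(\sigma)$. Elsewhere the ratio $a(s^\gamma)/a(\sigma)$ is polynomially bounded in $\Lambda$ and $v$, and the contribution to the integral is negligible. Laplace's method yields

$$p_t^\gamma(x,y)=(1+o(1))\,\frac{s_0\,a(\sigma)}{\sqrt{2\pi\gamma(1-\gamma)\Lambda}}\;e^{-(1-\gamma)\Lambda}.$$

We conclude by (10), since $\Lambda=\gamma^{q-1}D^q\,t^{1-q}$. □
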